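# Benign Overfitting for Multi-Head Transformers with More Samples than Dimensions: Head Splitting, Convergence, and Generalization

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing proofs of benign overfitting for softmax attention need the token dimension $d$ to exceed the sample size $N$. In that regime a linear readout can already fit every label. We study the opposite regime, where label noise can only be fitted through the query–key matrices. For a self-attention layer with at least two heads of dimension $d_h$, we prove that gradient descent on the query, key and value matrices interpolates the training labels and attains the Bayes error asymptotically, at every fixed label-flip rate below $1/2$. Up to logarithmic factors, the result covers $d\ll N\ll d\min(d,d_h)$. Both the range and the number of heads are optimal. One head cannot interpolate once $N$ is a large multiple of $d$, and no fixed number of heads with polynomially bounded weights can fit the labels beyond order $d\min(d,d_h)\log d$. Memorization happens through an instability: nearly identical heads split into heads that read the signal with opposite signs.

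## 1 Introduction

Transformers are routinely trained until they fit noisy data, and they often still predict well. Jiang et al. (2024) analyzed this *benign overfitting* for a self-attention layer whose query, key and value matrices are all trained by gradient descent. Other works added label noise (Magen et al., 2024; Sakamoto and Sato, 2025; Zhang et al., 2025).

These results concern a single head, and they require the token dimension $d$ to be much larger than the sample size $N$. The noise tokens are then nearly orthogonal, so each example has a private direction in $\mathbb R^d$ in which its label can be stored. In practice $N$ is usually far larger than $d$. This is true even of the MNIST experiment of Jiang et al., which uses several heads and more images than pixels.

When $N\gg d$ there are no private directions, and a value vector can only learn the signal. A query–key matrix has up to $d^2$ degrees of freedom, so it has room for the noise. The question is whether gradient descent uses that room, and whether doing so ruins the predictions. We answer it for a signal–noise token model with label flips. The contributions are as follows.

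- We prove benign overfitting for multi-head softmax self-attention with $N\gg d$, up to a sample size that matches the number of effective parameters within logarithmic factors. We also find the leading term of the test logit.
- We prove that one head cannot overfit in this regime, whatever its weights and width. A second head therefore raises the number of noisy labels that can be fitted from $O(d)$ to nearly $d^2$.
- We identify the mechanism and track it through three stages of training. The proof does not assume that the tokens are linearly independent, and it needs no bound on the ratios of the individual losses.

## 2 Related Work

**Benign overfitting in deep learning.** The theory began with linear regression (Bartlett et al., 2020). Cao et al. (2022) and Kou et al. (2023) treated convolutional networks on signal–noise patches, also with $d\gg N$. Interpolation with $N\gg d$ is understood for kernel methods and for two-layer networks in the tangent regime (Montanari and Zhong, 2022). There the predictor is a simple function plus a spiky one (Bartlett et al., 2021). Our predictor has the same form, but its spiky part is created by an instability of training.

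**Optimization of Transformers.** Deora et al. (2024) bound the training and test losses of multi-head attention, and Mahdavi et al. (2024) construct multi-head memorizers. Zhang et al. (2026) study benign overfitting under adversarial training. Boncoraglio et al. (2025) predict the errors of the empirical risk minimizer of a tied attention head at $N\asymp d^2$ in a teacher–student model. Head specialization under SGD is studied by Sagitova et al. (2026), and Gabet et al. (2026) show the benefit of a second head for denoising. The idea that two softmax heads of opposite sign cancel at leading order and act as linear attention comes from work on in-context regression (von Oswald et al., 2023; He et al., 2025). Here such heads emerge in order to store label noise.

## 3 Problem Setup

**Notations.** The integers $M,H\ge2$ and the numbers $p\in(0,1/2)$ and $a\ge3$ are fixed, and $d\to\infty$. The symbol $\tilde O$ hides a power of $\log d$, and $\mathrm{poly}(d)$ denotes a power of $d$. These powers never depend on the constants $C,C'$ of Condition 4.1. Norms are Euclidean or Frobenius unless marked $\mathrm{op}$.

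**Definition 3.1 (Data Generation Model).** Let $\mu_{+1},\mu_{-1}\in\mathbb R^d$ have common norm $\|\mu\|$. They are either *orthogonal*, as in Jiang et al. (2024), or *antipodal*, $\mu_{-1}=-\mu_{+1}$, as in Cao et al. (2022). Let $\Pi$ project onto the orthogonal complement of their span. An example $(X,y)$, with $X=(x_1,\dots,x_M)^\top$, is drawn as follows.

1. The class $c$ is uniform on $\{\pm1\}$, and $x_1=\mu_c$.
2. The tokens $x_j=\xi_j$, $2\le j\le M$, are independent $\mathcal N(0,\Pi)$ vectors.
3. Independently, $y=c$ with probability $1-p$ and $y=-c$ otherwise.

The Bayes error is $p$. We write $\mathrm{SNR}=\|\mu\|/\sqrt d$.

**Multi-head Transformer.** With $\varphi$ the softmax, the network is

$$
f(X)=\sum_{h=1}^H\frac1M\sum_{l=1}^M\varphi\!\left(\frac{x_l^\top W_{Q,h}W_{K,h}^\top X^\top}{\sqrt{d_h}}\right)XW_{V,h}\,w_O .
$$

Here $W_{Q,h},W_{K,h}\in\mathbb R^{d\times d_h}$, $W_{V,h}\in\mathbb R^{d\times d_v}$, and $w_O\in\mathbb R^{d_v}$ is fixed. With one head this is the model of Jiang et al. (2024), apart from the usual factor $1/\sqrt{d_h}$. Put $k=\min(d,d_h)$. The network has $\Theta(dk)$ effective parameters.

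**Training algorithm.** Given $N$ independent examples, all query, key and value matrices are trained by gradient descent with one step size $\eta$ on

$$
L=\frac1N\sum_{n=1}^N\ell(y_nf(X_n)),\qquad \ell(z)=\log(1+e^{-z}).
$$

One head outputs a convex combination of its token values. It cannot fit a flipped label if all those values have the sign of the class. Two heads with opposite values on the signal token have no such obstruction. A small, example-dependent change in their attention can then move the output in either direction.

## 4 Main Results

**Condition 4.1.** Let $C$ be sufficiently large in terms of $M,H,p,a$, and let $\omega=d^{C'}$ for a fixed $C'\ge C$. Put $\chi=1$ for antipodal signals and $\chi=\|\mu\|$ for orthogonal signals.

1. The signal satisfies $\log^Cd\le\|\mu\|\le\sqrt d$.
2. The sample size satisfies $d\log^Cd\le N\le dk/(\chi^2\log^Cd)$.
3. One of the following holds.
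   - *Wide heads:* $d_h\ge\omega^6$ and $\|w_O\|=1$. All query and key entries start as independent $\mathcal N(0,1/(2\omega^2))$ variables.
   - *Narrow heads:* $d_h\le d$ and $\|w_O\|=\omega/\sqrt{d_h}$. The queries start at zero. All keys start at one common matrix with independent $\mathcal N(0,1/d)$ entries.
4. The value entries start as independent $\mathcal N(0,\sigma_V^2)$ variables, with $d^{-a}\le\sigma_V\|w_O\|\le d^{-1/2}$.
5. The step size satisfies $\eta\le(\omega d_h)^{-C}$.

In both cases of item 3, the values learn $\omega^2$ times faster than the attention logits. For wide heads this follows from small Gaussian initialization alone. Narrow heads allow the actual parameter count of the attention to be within logarithmic factors of $N$. For orthogonal signals, the upper bound in item 2 reads $N\cdot\mathrm{SNR}^2\le k/\log^Cd$.

**Theorem 4.1 (Benign Overfitting).** Under Condition 4.1, the following hold with probability $1-o(1)$.

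1. **Interpolation.** For every $\epsilon\in[d^{-a},\log^{-3}d]$, gradient descent reaches $L\le\epsilon$ within $\tilde O\big(\omega/(\eta\|w_O\|^2\epsilon)\big)$ steps. At the first iterate $T^\star$ with $L\le d^{-a}$, every training label is fitted.
2. **Generalization.** Consider any iterate up to $T^\star$ with $L\le\log^{-3}d$. With probability $1-o(1)$ over a fresh example of class $c$,
$$
c\,f(X)=(1-2p+o(1))\log(1/L).
$$
The test error is therefore $p+o(1)$. The $o(1)$ terms are uniform over these iterates.
3. **Head splitting.** At each such iterate and for each class $c$, there are heads $h,h'$ with
$$
\mu_c^\top W_{V,h}w_O\ge\omega^{1/3},\qquad \mu_c^\top W_{V,h'}w_O\le-\omega^{1/3}.
$$

The next theorem shows that the second head is necessary and that the upper limit $dk$ is optimal up to logarithms.

**Theorem 4.2 (Impossibility of Overfitting).** Let $\|\mu\|\le\sqrt d$ and fix $A>0$. For a sufficiently large constant $C_0$, each statement holds with probability $1-o(1)$.

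1. If $N\ge C_0d$, every one-head network has $y_nf(X_n)\le0$ on at least $p2^{-M}N$ training examples.
2. If $N\ge C_0dk\log d$, then $L>p/16$ for every $H$-head network with $\|W_{Q,h}W_{K,h}^\top\|/\sqrt{d_h}\le d^A$ and $\|W_{V,h}w_O\|\le d^A$ for all $h$.

The iterates in Theorem 4.1 satisfy such a polynomial bound.

**Comparison with other results.** Jiang et al. (2024) and Zhang et al. (2025) assume $N\lesssim d^{1/4}$. Magen et al. (2024) assume $N\lesssim d^{1/2}$ and a small flip rate. Sakamoto and Sato (2025) fix the value vector and assume $N\lesssim d/\|\mu\|^{4/3}$. Theorem 4.1 reaches $N=d^2/\mathrm{polylog}(d)$ at every fixed flip rate below $1/2$. It does so at all permitted signal strengths for antipodal signals, and at polylogarithmic strength for orthogonal signals. It also does not use the unusually large noise token assumed by Jiang et al. By Theorem 4.2, no improved analysis of a single head could reach this range.

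## 5 Proof Sketch

### 5.1 Fast pooling and slow attention

The attention logits stay small. After rescaling the query–key weights to $w$ and the values to $v$,

$$
f(X)\approx\bar x^\top u+e(X;w,v).
$$

Here $\bar x$ is the mean token, $u$ is the sum of the value vectors, and $e$ is bilinear. The vector $u$ equilibrates quickly. Hence the residuals $r_n=-y_n\ell'(y_nf(X_n))$ are almost orthogonal to all linear functions of $\bar x$.

### 5.2 Dealing with dependent tokens

The tokens are linearly dependent, but their centered quadratic features are nearly orthogonal. For each class we build a direction $U_c$ in the space of $w$ that writes the centered label on every training example of that class.

The main difficulty is that the value vectors adapt to the noise, and so may spoil $U_c$ on some examples. A Kashin-type inequality shows that a residual orthogonal to the linear functions cannot concentrate on those examples. Together with convexity of $\ell$, this bounds the growth of the component $w^\perp$ orthogonal to the $U_c$:

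$$
\frac12\frac{d}{dt}\|w^\perp\|^2+\mathcal D\le\tilde O(\delta)L+\text{negligible terms}.
$$

Here $\delta$ is small, and $\mathcal D\ge0$ measures the distance from $f$ to an explicit reference predictor. The error is proportional to $L$, so the inequality remains useful down to exact interpolation.

### 5.3 Three stages

**Stage 1.** The network performs logistic regression on $\bar x$. This state is unstable, and the differences between heads grow exponentially along $(U_c,\mu_c)$. The stage resembles the spectral phase of small-initialization training described by Stöger and Soltanolkotabi (2021).

**Stage 2.** The amplitude of the splitting follows a scalar differential equation, and the loss falls to about $\log^{-2}d$.

**Stage 3.** We adapt the normalized-margin argument of Lyu and Li (2020). The squared norm stays within a factor $1+o(1)$ of the least value compatible with the loss.

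**Generalization.** This sharp norm bound forces most training logits to be about $y\log(1/L)$. The attention supplies their centered part, which is small on fresh data. What remains is their class average, $c(1-2p)\log(1/L)$.

## 6 Conclusion

Benign overfitting in self-attention extends from $N\ll d$ to nearly the interpolation threshold, and a second head is both necessary and sufficient for this extension.

The analysis has limitations. It uses a large separation between the learning speeds of values and attention, under which attention stays nearly uniform. It treats a fixed number of tokens and follows the loss to any fixed inverse power of $d$, not to infinite time. The results are asymptotic, and we report no experiments. The case $N\gg d$ with saturating attention remains open.

## References

- Bartlett, Long, Lugosi, Tsigler (2020). Benign overfitting in linear regression. *PNAS*.
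- Bartlett, Montanari, Rakhlin (2021). Deep learning: a statistical viewpoint. *Acta Numerica*.
- Boncoraglio, Erba, Troiani, Xu, Krzakala, Zdeborová (2025). Single-head attention in high dimensions. arXiv:2509.24914.
- Cao, Chen, Belkin, Gu (2022). Benign overfitting in two-layer convolutional neural networks. *NeurIPS*.
- Deora, Ghaderi, Taheri, Thrampoulidis (2024). On the optimization and generalization of multi-head attention. *TMLR*.
- Gabet, Boursier, Boyer (2026). Softmax attention on Gaussian mixtures. arXiv:2610.11798.
- He, Pan, Chen, Yang (2025). In-context linear regression demystified. *ICML*.
- Jiang, Huang, Zhang, Suzuki, Nie (2024). Unveil benign overfitting for Transformer in vision. *NeurIPS*. arXiv:2409.19345.
- Kou, Chen, Chen, Gu (2023). Benign overfitting in two-layer ReLU convolutional neural networks. *ICML*.
- Liaw, Mehrabian, Plan, Vershynin (2017). A simple tool for bounding the deviation of random matrices on geometric sets. *Geometric Aspects of Functional Analysis*.
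- Lyu, Li (2020). Gradient descent maximizes the margin of homogeneous neural networks. *ICLR*.
- Magen, Shang, Xu, Frei, Hu, Vardi (2024). Benign overfitting in single-head attention. arXiv:2410.07746.
- Mahdavi, Liao, Thrampoulidis (2024). Memorization capacity of multi-head attention in Transformers. *ICLR*.
- Montanari, Zhong (2022). The interpolation phase transition in neural networks. *Annals of Statistics*.
- Sagitova, Duranthon, Zdeborová (2026). Specialization of softmax attention heads. arXiv:2603.03993.
- Sakamoto, Sato (2025). Benign overfitting in token selection of attention mechanism. *ICML*. arXiv:2409.17625.
- Stöger, Soltanolkotabi (2021). Small random initialization is akin to spectral learning. *NeurIPS*.
- Tropp (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*.
- von Oswald et al. (2023). Transformers learn in-context by gradient descent. *ICML*.
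- Zhang, Wu, Li, Liu (2025). Understanding generalization in Transformers. arXiv:2502.12508.
- Zhang, Ding, Fu, Zhang, Wang (2026). Benign overfitting in adversarial training for Vision Transformers. arXiv:2604.19724.

# Appendix

## A Notations and Concentration Inequalities

The network is odd in $X$. For antipodal signals we therefore replace $(X,y)$ by $(cX,cy)$. This leaves the loss unchanged and leaves a single class, $\mathcal C=\{+1\}$. For orthogonal signals, $\mathcal C=\{\pm1\}$.

Put

$$
m=M-1,\qquad s=\sum_{j\ge2}\xi_j,\qquad \bar x=\frac{\mu_c+s}{M},\qquad \hat\mu_c=\frac{\mu_c}{\|\mu\|}.
$$

A *pooled function* is a function $\bar x^\top u$. Equivalently, it has the form $\alpha_c+\beta^\top s$ with $\Pi\beta=\beta$.

Write $\mathbb E_N$ for the training average and $\|r\|_N^2=\mathbb E_Nr^2$. Let $I_c$ be the set of training examples of class $c$, with indicator $1_c$, and let $p_c$ be its fraction of flipped labels. A *cell* consists of the training examples with given class and label. The centered label is

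$$
\tilde y=y-c(1-2p_c).
$$

Thus $\mathbb E_N[\tilde y1_c]=0$. Also $y\tilde y$ equals $2p_c$ on clean examples and $2(1-p_c)$ on flipped ones. Define

$$
\tau=\sqrt{\frac{4p(1-p)}{|\mathcal C|}},\qquad
\gamma=\frac{m\|\mu\|}{M^3}\sqrt{\frac{dk}N},\qquad
\delta=\sqrt{\frac dN}+\frac1{\|\mu\|}+\chi\sqrt{\frac N{dk}} .
$$

Condition 4.1 gives $1\le\gamma\le d$ and $k^{-1/4}\le\delta\le3\log^{-C/2}d$. We take $C$ so large that each term $\tilde O(\sqrt\delta)$ below is at most $\log^{-10}d$, and each term $\mathrm{poly}(d)\,\omega^{-1/20}$ is at most $\delta$.

Let $K=I_d$ for wide heads. For narrow heads, let $K\in\mathbb R^{d\times k}$ be the initial key matrix.

**Lemma A.1.** With probability $1-o(1)$, the following hold for all $n,j,c$.

1. We have $\|K\|_{\rm op}\le3$, $\|x_{nj}\|\le2\sqrt d$ and $\|K^\top x_{nj}\|=O(\sqrt k)$. Moreover,
$$
\|s_n\|^2=md(1+\tilde O(\delta)),\qquad s_n^\top KK^\top x_{nj}=k(1_{j\ge2}+\tilde O(\delta)).
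$$
2. We have $|I_c|/N=1/|\mathcal C|+\tilde O(\delta)$, $p_c=p+\tilde O(\delta)$, $\|\mathbb E_N[\tilde y1_cs]\|=O(\delta)$ and $\mathbb E_N[\xi_j\xi_j^\top]\preceq2I$.
3. For every $\beta=\Pi\beta$, at least one eighth of each cell satisfies $\beta^\top s\ge\|\beta\|$.
4. For $\zeta=s$ or $\zeta=M\xi_j-s$, and every $Q\in\mathbb R^{d\times k}$,
$$
\big\|s^\top QK^\top\zeta-\mathbb E[s^\top QK^\top\zeta]\big\|_N^2\le\tilde O(dk/N)\|Q\|^2 .
$$
5. For all $r\in\mathbb R^N$ and $\epsilon\in[-1,1]^N$,
$$
\|\mathbb E_N[r\epsilon\,\xi_j]\|\le\|\mathbb E_N[rs]\|+\tilde O(1)\,\mathbb E_N|r| .
$$
6. We have
$$
\sum_{i\in I_c\setminus\{n\}}\tilde y_i(s_n^\top s_i)(s_i^\top KK^\top x_{nj})=\tilde O(\sqrt{Ndk}),\qquad
\sum_{i\in I_c}\tilde y_i\|K^\top s_i\|^2=\tilde O(\sqrt{Nk}).
$$

*Proof.* The noise is independent of the classes, the labels and $K$, so we may condition on these.

Items 1 and 2 follow from standard Gaussian, Hanson–Wright and binomial concentration. We use $\|\mu\|\le\sqrt d$, $\operatorname{tr}(\Pi KK^\top)=k(1+\tilde O(\delta))$ and $k^{-1/2}\le\delta$.

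For item 3, halfspaces have VC dimension $d+1$. Their frequencies in each cell are therefore uniformly within $O(\sqrt{d/N})$ of their probabilities. Finally, $\Pr(\mathcal N(0,m)\ge1)>0.15$.

For item 4, let $\Psi_n=(s_n\zeta_n^\top-\mathbb E[s\zeta^\top])K$, viewed as a vector. A Gaussian bilinear form has variance bounded by a constant times the squared Frobenius norm of its matrix. So the covariance of $\Psi_n$ has operator norm $O(1)$. By item 1, truncating at $\|\Psi_n\|^2=O(dk)$ changes none of the $\Psi_n$.

We now use the matrix Chernoff bound (Tropp, 2012). For independent $D\times D$ matrices $0\preceq Z_n\preceq BI$ with $\|\sum\mathbb EZ_n\|_{\rm op}\le\nu$, and for $x\ge e\nu$,

$$
\Pr\Big(\big\|\textstyle\sum Z_n\big\|_{\rm op}\ge x\Big)\le D(e\nu/x)^{x/B}.
$$

Apply this to the truncated $\Psi_n\Psi_n^\top$, with $x$ a large multiple of $dk\log d$. Since $N\le dk$, item 4 follows.

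For item 5, we use the matrix deviation inequality (Liaw et al., 2017) on the $\ell_1$ ball. For a standard Gaussian $d'\times N$ matrix $Z$, with probability $1-o(1)$,

$$
\big|\|Zr\|-\sqrt{d'}\|r\|\big|\le O(\sqrt{\log N})\|r\|_1\quad\text{for all }r .
$$

Take $d'=\operatorname{rank}\Pi$. Apply the upper bound to the columns $\xi_{nj}$ and the vector $\epsilon r$. Apply the lower bound to the columns $s_n/\sqrt m$ and the vector $r$. Combining the two proves item 5.

For item 6, also condition on example $n$. The terms of the first sum are then independent and subexponential, with scale $O(\sqrt{dk})$. Their total mean is $O(k)$, because $\sum_{I_c}\tilde y_i=0$. Bernstein's inequality gives the bound. The second sum has mean zero and variance $O(Nk)$. ∎

We work on this event from now on. For any pooled function, choose the class that maximizes $|\alpha_c|$ and its cell with $y\alpha_c\le0$. Item 3 and $\ell(z)\ge\max(-z,0)$ then give, for every function $F$,

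$$
\max_c|\alpha_c|+\|\beta\|\le O(1)\big(\mathbb E_N\ell(yF)+\mathbb E_N|F-\alpha_c-\beta^\top s|\big).\tag{1}
$$

## B Basic Calculation

### B.1 Update Rules

Put $Q_h=W_{Q,h}W_{K,h}^\top/\sqrt{d_h}$ for wide heads and $Q_h=W_{Q,h}/\sqrt{d_h}$ for narrow heads. Define

$$
w_h=\sqrt{\gamma\omega}\,Q_h,\qquad v_h=\sqrt{\gamma/\omega}\;W_{V,h}w_O,\qquad u=\sum_hW_{V,h}w_O .
$$

Let $\theta=(w,v)$, $R=\|\theta\|$ and $\kappa=\gamma\|w_O\|^2/\omega$. Place iterate $i$ at time $t=\kappa\eta i$, and interpolate the original weights $\Theta$ linearly. We only consider $t\le T:=d^{a+1}$.

A function of time is *negligible* if the integral of its absolute value over $[0,T]$ is at most $\mathrm{poly}(d)\omega^{-1/2}$. We write $\mathfrak n$ for any such function.

With $\Sigma=\frac1M\sum_j(x_j-\bar x)(x_j-\bar x)^\top$, define the linear map $\Phi=\Phi(X)$ and the bilinear form $e$ by

$$
\Phi v_h=\gamma^{-1}\bar x\,(K^\top\Sigma v_h)^\top,\qquad e(w,v)=\sum_h\langle w_h,\Phi v_h\rangle .
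$$

Let $g(z)=-\ell'(z)=1/(1+e^z)$. The *residual* of $f$ is $r=y\,g(yf)$. Put

$$
G=\mathbb E_N|r|\le L,\qquad \Gamma=\mathbb E_N[r\bar x],\qquad \mathcal R[r]=\mathbb E_N[r\Phi].
$$

At initialization, the $v_h$ are independent $\mathcal N(0,\varsigma^2I)$ vectors, with $\varsigma=\sigma_V\|w_O\|\sqrt{\gamma/\omega}$. This is within a factor $\mathrm{poly}(d)$ of $\omega^{-1/2}$. With probability $1-o(1)$ we also have:

- $L(0)\le\log d$, $\|v(0)\|=O(\varsigma\sqrt d)$ and $\|w(0)\|\le1/\omega$;
- for wide heads, all singular values of the initial queries and keys lie in $(\sqrt{d_h}\pm2\sqrt d)/(\sqrt2\omega)$.

**Lemma B.1.** On $[0,T]$ the following hold.

1. $-\dot L\ge(1-2/\omega)\|\dot\theta\|^2$. In particular, $R(t)\le1+\sqrt{2t\log d}$.
2. If all tokens of $X$ have norm at most $2\sqrt d$, then $|f(X)-\bar x^\top u-e(w,v)|\le\mathrm{poly}(d)\omega^{-1/2}$.
3. Up to errors of norm $\mathrm{poly}(d)(\omega^{-1/2}R+\omega^{-1})$,
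$$
\dot w_h=\mathcal R[r]v_h,\qquad \dot v_h=\sqrt{\omega/\gamma}\;\Gamma+\mathcal R[r]^*w_h .
$$
4. $\|u\|\le\mathrm{poly}(d)$, and $\|\Gamma\|$ is negligible.

*Proof.* On the ball of radius $\omega$ around $\Theta(0)$, the gradient and Hessian of $L$ are bounded by $(\omega d_h)^{O(1)}$. During one step, the gradient therefore changes by a relative amount at most $\eta(\omega d_h)^{O(1)}$. This gives $-\dot L\ge(1-1/\omega)\kappa\|\dot\Theta\|^2$, and hence

$$
\|\Theta(t)-\Theta(0)\|^2\le2T\log d/\kappa .
$$

The displacement is at most $\mathrm{poly}(d)\omega^{1/2}$ for wide heads and $\mathrm{poly}(d)\omega^{-1/2}$ for narrow heads. So the path stays in the ball.

Let $\mathcal J=\partial\theta/\partial\Theta$. For narrow heads, $\mathcal J\mathcal J^*=\kappa I$. For wide heads this holds on the value blocks. On the block $w_h$, the operator is

$$
Z\mapsto\frac{\gamma\omega}{d_h}\big(W_{Q,h}W_{Q,h}^\top Z+ZW_{K,h}W_{K,h}^\top\big).
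$$

Since $d_h\ge\omega^6$, the singular values of the queries and keys stay within a relative error $\mathrm{poly}(d)\omega^{-3/2}$ of $\sqrt{d_h}/(\sqrt2\omega)$. This operator is therefore within $\kappa/\omega$ of $\kappa I$. Item 1 follows. Since $\|\nabla_wL\|\le\mathrm{poly}(d)$, we also obtain

$$
\|\dot\theta+\nabla_\theta L\|\le\mathrm{poly}(d)/\omega .
$$

The logits are at most $\mathrm{poly}(d)\omega^{-1/2}R$. For narrow heads, the keys are within $\mathrm{poly}(d)\omega^{-1/2}$ of $K$. Insert the expansion

$$
\varphi(z)_j=\frac{1+z_j-\bar z}{M}+O(\|z\|^2),
$$

and the corresponding expansion of its derivative, into $f$ and $\nabla_\theta f$. Since $R\le\mathrm{poly}(d)$, this proves items 2 and 3.

Item 2 and (1) bound $u$. Item 3 gives $\|\Gamma\|\le\mathrm{poly}(d)\omega^{-1/2}(1+\|\dot\theta\|)$, which is negligible by item 1. ∎

### B.2 The Quadratic Features

Define

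$$
b_{hc}=\hat\mu_c^\top v_h,\qquad \psi=-\frac1m\sqrt{\frac N{dk}}\,(ss^\top-m\Pi)K .
$$

By Lemma A.1(4), for every $Q$,

$$
\|\langle Q,\psi\rangle\|_N\le\tilde O(1)\|Q\|.\tag{2}
$$

**Lemma B.2.** On an example of class $c$,

$$
e(w,v)=\bar x^\top u'+\sum_hb_{hc}\langle w_h,\psi\rangle+E ,
$$

where $u'$ does not depend on the example and

$$
\|u'\|\le\mathrm{poly}(d)\|w\|\|v\|,\qquad \mathbb E_N|E|\le\tilde O(\delta)\|w\|\|v\|.
$$

On a fresh example, the middle term and $E$ both have expected absolute value $O(\delta)\|w\|\|v\|$.

*Proof.* It suffices to treat one head with $\|w\|=\|v\|=1$. Put $W=wK^\top$, $t_W=\operatorname{tr}(\Pi W)$ and $V=\mu_c^\top v$. Expanding $\Sigma$ gives

$$
\begin{aligned}
M^3\gamma\,e={}&-V(s^\top Ws-mt_W)\\
&+mV(\mu_c^\top W\mu_c-t_W)+t_W\,s^\top v\\
&+V(m\,s^\top W\mu_c-\mu_c^\top Ws)-(\mu_c^\top W\mu_c)\,s^\top v\\
&+\textstyle\sum_{j\ge2}\big[\mu_c^\top W(M\xi_j-s)-s^\top W\mu_c\big]\xi_j^\top v\\
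&+\textstyle\sum_{j\ge2}\big[s^\top W(M\xi_j-s)-t_W\big]\xi_j^\top v .
\end{aligned}
$$

The first line is the middle term of the lemma. The second line is a pooled function.

With one class, the third line is also pooled. With two classes, its mean absolute value is $O(\|\mu\|^2)$ by Lemma A.1(2), and we put it into $E$.

By Cauchy–Schwarz and Lemma A.1(2,4), the last two lines have mean absolute values $O(\|\mu\|)$ and $\tilde O(\sqrt{dk/N})$. After division by $\gamma$, each of these three bounds is $\tilde O(\delta)$.

On a fresh example the same estimates apply, and the centered bilinear forms have variance $O(1)$. In particular, $\mathbb E\langle w,\psi\rangle^2=O(N/(dk))$. ∎

**Lemma B.3 (Memorizing directions).** There are orthonormal matrices $U_c$, $c\in\mathcal C$, depending only on the data and $K$, such that

$$
\mathbb E_N[\tilde y1_c\psi]=\tau U_c+\tilde O(\delta),\qquad
\langle U_c,\psi_n\rangle=\tau^{-1}\tilde y_n1_c(n)+\tilde O(\delta).\tag{3}
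$$

Moreover, for all $r\in\mathbb R^N$ and $v\in\mathbb R^d$,

$$
\mathbb E_N[r\langle U_c,\Phi v\rangle]=\frac{\hat\mu_c^\top v}{\tau}\,\mathbb E_N[r\tilde y1_c]+\tilde O(\delta)\|v\|\big(\mathbb E_N|r|+\|\mathbb E_N[r\bar x]\|\big).\tag{4}
$$

*Proof.* Since $\sum_{I_c}\tilde y_i=0$,

$$
\tilde U_c:=\mathbb E_N[\tilde y1_c\psi]=-\frac1{m\sqrt{Ndk}}\sum_{i\in I_c}\tilde y_is_is_i^\top K .
$$

Use Lemma A.1(1) for the term $i=n$ and Lemma A.1(6) for the others. This gives

$$
q_{nj}:=\sqrt{\tfrac N{dk}}\;s_n^\top\tilde U_cK^\top x_{nj}=-\tilde y_n1_c(n)1_{j\ge2}+\tilde O(\delta).
$$

The second bound of Lemma A.1(6) gives $\sqrt{N/(dk)}\,\langle\tilde U_c,\Pi K\rangle=\tilde O(\delta)$. Therefore $\langle\tilde U_c,\psi_n\rangle=\tilde y_n1_c(n)+\tilde O(\delta)$, and the Gram matrix of the $\tilde U_c$ is $\tau^2I+\tilde O(\delta)$.

The columns of $\tilde U_c$ are orthogonal to the signals. With $\bar q_n=\frac1M\sum_jq_{nj}$, it follows that

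$$
\langle\tilde U_c,\Phi_nv\rangle=\frac{M}{m\|\mu\|}\sum_j(q_{nj}-\bar q_n)\,x_{nj}^\top v .
$$

The term $j=1$ equals $\tilde y_n1_c(n)\hat\mu_c^\top v+\tilde O(\delta)\|v\|$. Each other term is $\xi_{nj}^\top v$ times a coefficient of size $O(1/\|\mu\|)=O(\delta)$. Its average against $r$ is bounded by Lemma A.1(5), using $\|\mathbb E_N[rs]\|\le M\|\mathbb E_N[r\bar x]\|$.

Finally, orthonormalize the $\tilde U_c$ with the inverse square root of their Gram matrix, which is $\tau^{-1}I+\tilde O(\delta)$. This proves (3) and (4). ∎

For numbers $\lambda_c\in(0,1)$, let $\hat{\mathcal R}[\lambda]v=\tau\sum_c\lambda_c(\hat\mu_c^\top v)U_c$. On the parameters of one head, define the symmetric operator

$$
J[r](w,v)=(\mathcal R[r]v,\ \mathcal R[r]^*w),
$$

and define $\hat J[\lambda]$ in the same way from $\hat{\mathcal R}[\lambda]$. If $\max_n|r_n|\le1$, then Lemma B.2, (2) and (3) give

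$$
\|J[r]-\hat J[\lambda]\|_{\rm op}\le\tilde O\big(\delta+\|r-\lambda_c\tilde y\|_N\big)+\mathrm{poly}(d)\|\mathbb E_N[r\bar x]\|.\tag{5}
$$

The operator $\hat J[\lambda]$ has eigenvalues $\pm\tau\lambda_c$ on the vectors $(U_c,\pm\hat\mu_c)/\sqrt2$, and it vanishes on their orthogonal complement.

## C Benign Overfitting

### C.1 The Reference Predictor

Write $w_h=\sum_cA_{hc}U_c+w_h^\perp$, with $w_h^\perp$ orthogonal to every $U_c$, and put

$$
B_c=\tau^{-1}\sum_hA_{hc}b_{hc}.
$$

By the arithmetic–geometric mean inequality,

$$
R^2\ge2\tau\sum_c|B_c|.\tag{6}
$$

For $B\in\mathbb R$ and $q\in(0,1/2)$, let $\lambda(B,q)\in\big(0,\frac1{2(1-q)}\big)$ be the unique solution of

$$
\log\Big(\frac1{2q\lambda}-1\Big)+\log\Big(\frac1{2(1-q)\lambda}-1\Big)=2B .
$$

It decreases in $B$, and $\lambda(0,q)=1/2$. For $B\ge-1$ and $q$ near $p$, it is Lipschitz in $(B,q)$ and satisfies $\lambda\asymp e^{-B}$.

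Set $\lambda_c=\lambda(B_c,p_c)$. On the training set, define

$$
\hat r=\lambda_c\tilde y,\qquad \hat f=y\log\big(1/|\hat r|-1\big),\qquad \hat L=\mathbb E_N\ell(y\hat f).
$$

Then $\hat r$ is the residual of $\hat f$. The margins $y\hat f$ of the two cells of class $c$ sum to $2B_c$, so $\hat f=\hat\alpha_c+B_c\tilde y$ for some intercepts $\hat\alpha_c$. Because $\mathbb E_N[\hat r1_c]=0$, these intercepts minimize the loss for the given $B_c$. Hence (1) gives $|\hat\alpha_c|=O(1+R^2)$.

Since $g$ is decreasing and $\frac14$-Lipschitz,

$$
\mathcal D:=\mathbb E_N[(r-\hat r)(\hat f-f)]\ge4\|r-\hat r\|_N^2.\tag{7}
$$

The same inequality holds for any two predictors and their residuals.

**Lemma C.1.** Whenever $R\le\log^2d$,

$$
|\mathbb E_N[\hat r(f-\hat f)]|\le\tilde O(\delta)\hat L,\qquad \hat L\le2L,\qquad L\le2\hat L+\mathcal D,\tag{8}
$$

and

$$
\frac12\frac d{dt}\|w^\perp\|^2+\mathcal D\le\tilde O(\delta)L+\mathfrak n.\tag{9}
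$$

*Proof.* Lemmas B.1 and B.2 give

$$
f=\alpha_c+\beta^\top s+\sum_hb_{hc}\langle w_h,\psi\rangle+E',\qquad \mathbb E_N|E'|=\tilde O(\delta).\tag{10}
$$

By (1) and (2), $\|\beta\|=\tilde O(1)$. Lemma A.1(2) and (3) then give

$$
\mathbb E_N[\tilde y1_cf]=\tau^2B_c+\tilde O(\delta).
$$

The same formula holds with $\hat f$ in place of $f$. Since $\lambda_c=O(\mathbb E_N|\hat r|)=O(\hat L)$, the first bound in (8) follows. The other two follow from convexity:

$$
L\ge\hat L-\mathbb E_N[\hat r(f-\hat f)],\qquad \hat L\ge L-\mathbb E_N[r(\hat f-f)].
$$

For (9), Lemma B.1(3) gives

$$
\tfrac12\tfrac d{dt}\|w^\perp\|^2=\mathbb E_N[r\,e(w,v)]-\mathbb E_N[r\,e(w-w^\perp,v)]+\mathfrak n .
$$

By Lemma B.1(4), the average of $r$ against a pooled function with polynomially bounded coefficients is negligible. The first term is therefore $\mathbb E_N[rf]+\mathfrak n$. By (4), the second is

$$
\sum_cB_c\,\mathbb E_N[r\tilde y1_c]+\tilde O(\delta)G+\mathfrak n=\mathbb E_N[r\hat f]+\tilde O(\delta)L+\mathfrak n .
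$$

Finally, $\mathbb E_N[r(f-\hat f)]=-\mathcal D+\mathbb E_N[\hat r(f-\hat f)]$, and (8) applies. ∎

### C.2 Stage I

Let $\bar\theta=\frac1H\sum_h(w_h,v_h)$ be the average head, and let $\theta_h^\circ=(w_h,v_h)-\bar\theta$. Lemma B.1(4) bounds $\bar v$, and Lemma B.1(3) then bounds $\bar w$. This gives $\|\bar\theta\|\le\mathrm{poly}(d)\omega^{-1/2}$ on $[0,T]$.

The term containing $\Gamma$ is common to all heads, so it cancels from $\dot\theta^\circ$. With $J$ acting on each head separately,

$$
\|\dot\theta^\circ-J[r]\theta^\circ\|\le\mathrm{poly}(d)\big(\omega^{-1/2}\|\theta^\circ\|+\omega^{-1}\big).\tag{11}
$$

Let $Y_c$ be the norm, over all heads, of the component of $\theta^\circ$ along $(U_c,\hat\mu_c)/\sqrt2$. Let $\rho$ be the norm of the rest, so that $\|\theta^\circ\|^2=\sum_cY_c^2+\rho^2$. Put $Y=\min_cY_c$.

**Lemma C.2.** Let $t_0=\log\omega/(2\tau)$. With probability $1-o(1)$, we have $\rho(t_0)\le Y(t_0)$ and

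$$
\tfrac12\log^{-1/3}d\le\frac{Y_c(t_0)}{\omega^{1/4}\varsigma}\le2\log^{1/3}d\qquad(c\in\mathcal C).
$$

*Proof.* By (1), the loss has a minimizer $f^*=\bar x^\top u^*$ among pooled functions, and its coefficients $\alpha_c^*,\beta^*$ are $O(1)$. Its residual $r^*$ satisfies $\mathbb E_N[r^*\bar x]=0$.

Compare $f^*$ with the reference predictor at $B_c=0$. That predictor is constant on each class and has residual $\tilde y/2$. Inequality (7) gives

$$
4\|r^*-\tilde y/2\|_N^2\le\tfrac12\mathbb E_N[\tilde yf^*]=O(\delta).
$$

By (5), $J^*:=J[r^*]$ is within $\tilde O(\sqrt\delta)$ of $\hat J[1/2]$. Let $\mathsf P$ project onto the top eigenspace of $\hat J[1/2]$, whose eigenvalue is $\tau/2$. We have $t_0=O(\log d)$ and $e^{\tau t_0/2}=\omega^{1/4}$. The Weyl and Davis–Kahan perturbation bounds therefore give $\|e^{tJ^*}\|_{\rm op}\le2e^{\tau t/2}$ for $t\le t_0$, and

$$
\omega^{-1/4}e^{t_0J^*}=\mathsf P+Z+Z'.\tag{12}
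$$

Here $Z$ has rank at most $4$ and norm $\tilde O(\sqrt\delta)$, while $\|Z'\|_{\rm op}\le2\omega^{-1/4}$.

We next compare the trajectory with this linear flow. As long as $t\le t_0$ and $R\le\omega^{-1/5}$, inequality (7) and Lemma B.1 give

$$
4\|r-r^*\|_N^2\le\Gamma^\top(u^*-u)-\mathbb E_N[(r-r^*)(f-\bar x^\top u)]\le\mathrm{poly}(d)\big(\|\Gamma\|+\omega^{-2/5}\big).
$$

By Cauchy–Schwarz, $\int_0^t\|J[r]-J^*\|_{\rm op}\le\mathrm{poly}(d)\omega^{-1/5}$. Now apply Duhamel's formula and Grönwall's inequality to (11). Since $\|\theta^\circ(0)\|\le\mathrm{poly}(d)\omega^{-1/2}$,

$$
\|\theta^\circ(t)-e^{tJ^*}\theta^\circ(0)\|\le\mathrm{poly}(d)\,\omega^{-7/10}e^{\tau t/2}.
$$

This implies $R\le\mathrm{poly}(d)\omega^{-1/4}<\omega^{-1/5}$, so the estimate holds up to $t_0$.

The operator $Z$ is independent of the Gaussian vector $v(0)$ and has bounded rank. Thus $\|Z\theta^\circ(0)\|=\tilde O(\sqrt\delta)\varsigma$ with probability $1-o(1)$. By (12),

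$$
\omega^{-1/4}\theta^\circ(t_0)=\mathsf P\theta^\circ(0)+\tilde O(\sqrt\delta)\varsigma .
$$

Up to an error $1/\omega$, $Y_c(0)$ is $\varsigma/\sqrt2$ times the norm of a standard Gaussian vector in $\mathbb R^{H-1}$. Since $H\ge2$, it lies between $\varsigma\log^{-1/3}d$ and $\varsigma\log^{1/3}d$ with probability $1-o(1)$. ∎

### C.3 Stage II

Write $\Lambda=\log(1/L)$.

**Lemma C.3.** At some time $t_1\in[\log^2d,\,2\log^2d]$,

$$
\Lambda=(2+o(1))\log\log d,\qquad R^2=(1+o(1))\,2\tau|\mathcal C|\Lambda,\qquad \|w^\perp\|^2=\tilde O(\delta).
$$

*Proof.* On $[0,2\log^2d]$, Lemma B.1(1) gives $R\le\log^2d$. Integrating (9) yields

$$
\|w^\perp(t)\|^2+\int_0^t\mathcal D=\tilde O(\delta).\tag{13}
$$

By (5) and (7), the integral of $\|J[r]-\hat J[\lambda]\|_{\rm op}$ over this interval is $\tilde O(\sqrt\delta)$.

Starting at $t_0$, consider the maximal part of the interval on which

$$
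Y\ge\omega^{-1/3}\quad\text{and}\quad\|\theta^\circ\|\le Y\log d.\tag{14}
$$

Both inequalities hold strictly at $t_0$. Under (14), equation (11) gives

$$
\|\dot\theta^\circ-\hat J[\lambda]\theta^\circ\|\le\varepsilon(t)\|\theta^\circ\|,\qquad \int\varepsilon=\tilde O(\sqrt\delta).
$$

The eigenvectors of $\hat J[\lambda]$ do not depend on time. Therefore

$$
\Big|\frac d{dt}\log Y_c-\tau\lambda_c\Big|\le\varepsilon\log d,\qquad \dot\rho\le\varepsilon\|\theta^\circ\|.
$$

Since $\lambda_c>0$, we have $Y_c(t')\le2Y_c(t)$ whenever $t'\le t$. It follows that $\rho\le3Y$. Using $\|\theta^\circ\|\le\log^2d$ instead, we also get $\rho=\tilde O(\sqrt\delta)$.

Put $\tilde B_c=Y_c^2/(2\tau)$. The bounds on $\rho$ and $\bar\theta$ give

$$
B_c=\tilde B_c+\tilde O(\delta),\qquad R^2=2\tau\sum_c\tilde B_c+\tilde O(\delta).
$$

Since $\lambda$ is Lipschitz,

$$
\frac d{dt}\log\tilde B_c=2\tau\lambda(\tilde B_c,p)+\varepsilon_c,\qquad\int|\varepsilon_c|=o(1).\tag{15}
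$$

The function $\lambda(\cdot,p)$ is decreasing. So the logarithmic distance between two solutions of (15) grows by at most their integrated errors. By Lemma C.2, $\max_cY_c\le5Y\log^{2/3}d$. Both inequalities in (14) thus remain strict, and they hold up to time $2\log^2d$.

The same comparison gives $\tilde B_c=(1+o(1))\bar B_c$, where $\bar B_c$ solves (15) without error from the same value at $t_0$. That value lies in $[1/\omega,1]$, so $\bar B_c$ reaches $1$ within time $O(\log d)$. Afterwards, $\frac d{dt}e^{\bar B_c}\asymp\bar B_c$. Hence, on $[\log^2d,2\log^2d]$,

$$
B_c=(2+o(1))\log\log d,\qquad \hat L\asymp\sum_ce^{-B_c}=(\log d)^{-2+o(1)}.
$$

By (13), some $t_1$ in this interval has $\mathcal D\le\hat L$. At that time, (8) gives $L\asymp\hat L$, which proves the lemma. ∎

### C.4 Stage III

**Lemma C.4.** The loss reaches $d^{-a}/2$ at a time $t_2<T$. Uniformly on $(t_1,t_2]$,

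$$
L\le\frac{\tilde O(1)}{t-t_1},\qquad \|w^\perp\|^2=\tilde O(\delta),\qquad R^2=O(\Lambda),\qquad B_c=(1+o(1))\Lambda .
$$

*Proof.* Work on the maximal interval after $t_1$ on which $t\le T$, $L\ge d^{-a}/2$ and $R\le\log^2d$. There $\Lambda(t_1)\le\Lambda=O(\log d)$.

*A lower bound on $\mathbb E_N[rf]$.* Each cell contains a constant fraction of the examples, and $\hat L\le2L$. So, for a constant $C_1$, every reference margin satisfies $y\hat f\ge\Lambda-C_1$. Consequently

$$
B_c\ge\Lambda-C_1,\qquad R^2\ge\tau\Lambda,\tag{16}
$$

where the second bound uses (6).

For $\hat z\ge4$ and any real $z$,

$$
\ell(z)\le(1+e^{-\hat z/2})\,g(z)+4\,(g(z)-g(\hat z))(\hat z-z).
$$

If $z\ge\hat z/2$, this follows from $\ell(z)\le e^{-z}=(1+e^{-z})g(z)$. Otherwise, put $z_-=\max(-z,0)$ and combine the three bounds $g(z)\ge2g(\hat z)$, $\hat z-z\ge2+z_-$ and $\ell(z)\le2g(z)(1+z_-)$.

Averaging over the examples gives $L\le(1+e^{-(\Lambda-C_1)/2})G+4\mathcal D$. Put $\Lambda'=\Lambda-C_1-2$. Using (8),

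$$
\mathbb E_N[rf]\ge(\Lambda-C_1)G-\mathcal D-\tilde O(\delta)L\ge\Lambda'L-5\Lambda\mathcal D .
$$

Lemma B.1 gives $\frac d{dt}R^2=4\mathbb E_N[rf]+\mathfrak n$. Therefore

$$
\frac d{dt}R^2\ge4\Lambda'L-20\Lambda\mathcal D-\mathfrak n.\tag{17}
$$

*Integrated bounds.* Integrating (17) and (9) from $t_1$ gives

$$
\int L\le\tilde O(1)\Big(1+\int\mathcal D\Big),\qquad
\|w^\perp\|^2+\int\mathcal D\le\tilde O(\delta)\Big(1+\int L\Big).
$$

Hence $\int L=\tilde O(1)$ and $\|w^\perp\|^2+\int\mathcal D=\tilde O(\delta)$. Since $L$ is nonincreasing, $L\le\tilde O(1)/(t-t_1)$.

*The sharp norm bound.* Put $x=2\Lambda'L/R$. By (17), $x\le\dot R+10\Lambda\mathcal D/R+\mathfrak n$. Lemma B.1(1) then gives

$$
-(1+3/\omega)\dot L\ge(\dot R)^2\ge x(2\dot R-x)\ge x\big(\dot R-10\Lambda\mathcal D/R-\mathfrak n\big).
$$

Divide by $\Lambda'L$ and use (16):

$$
(1+3/\omega)\frac d{dt}\log\Lambda'\ge\frac d{dt}\log R^2-O(\mathcal D)-\mathfrak n .
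$$

Integrating from $t_1$ and applying Lemma C.3 yields

$$
R^2\le(1+o(1))\,2\tau|\mathcal C|\Lambda .
$$

Together with (6) and (16), this forces $B_c=(1+o(1))\Lambda$ for every $c$.

The interval cannot end because of the bound on $R$, since $R^2=O(\log d)$. It cannot reach $T$, since the bound on $L$ limits its length to $\tilde O(d^a)$. It therefore ends with $L=d^{-a}/2$. ∎

### C.5 Test Error and Proof of Theorem 4.1

**Interpolation.** By Lemma C.4, the loss reaches $\epsilon$ by time $\tilde O(1/\epsilon)$. Dividing by $\kappa\eta$ and using $\gamma\ge1$ gives the stated number of steps. One step changes $L$ by less than $d^{-a}/2$, so iterate $T^\star$ occurs before $t_2$. Since $N\le d^2$ and $a\ge3$, its loss is below $(\log2)/N$. Every training margin is therefore positive.

**Generalization.** Fix an iterate up to $T^\star$ with $L\le\log^{-3}d$. It lies in $(t_1,t_2]$, by Lemma C.3 and the monotonicity of $L$. Combining (2), (3), (10) and Lemma C.4 gives

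$$
\mathbb E_N\big|f-\alpha_c-\beta^\top s-B_c\tilde y\big|=\tilde O(\sqrt\delta).
$$

By Markov's inequality, all but $o(N)$ examples have this error at most $1$ and loss at most $\Lambda L$. The latter bound implies $yf\ge(1-o(1))\Lambda$. By Lemma A.1(3), each cell contains such an example with $y\beta^\top s\le-\|\beta\|$. The clean and flipped cells of class $c$ thus give

$$
c\alpha_c-\|\beta\|+2p_cB_c\ge(1-o(1))\Lambda,
$$

$$
-c\alpha_c-\|\beta\|+2(1-p_c)B_c\ge(1-o(1))\Lambda .
$$

Since $B_c=(1+o(1))\Lambda$, these inequalities imply

$$
\|\beta\|=o(\Lambda),\qquad c\alpha_c=(1-2p+o(1))\Lambda .
$$

On a fresh example, Lemmas B.1(2) and B.2 and Markov's inequality give $|f-\alpha_c-\beta^\top s|\le1$ with probability $1-o(1)$. The term $\beta^\top s$ is Gaussian with standard deviation $o(\Lambda)$. This proves item 2.

**Head splitting.** By Cauchy–Schwarz and Lemma C.4,

$$
\Big(\sum_hb_{hc}^2\Big)^{1/2}\ge\frac{\tau B_c}{R}\ge1 .
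$$

On the other hand, $|\sum_hb_{hc}|\le H\|\bar\theta\|=o(1)$. So one $b_{hc}$ exceeds a positive constant and another lies below a negative constant. Finally, $\mu_c^\top W_{V,h}w_O=\|\mu\|\sqrt{\omega/\gamma}\;b_{hc}$ and $\gamma\le d$. This proves item 3. For antipodal signals, the statement for the other class follows by exchanging $h$ and $h'$. ∎

## D Impossibility of Overfitting

**Proof of Theorem 4.2(1).** Let $v=W_Vw_O$. The output of one head is a convex combination of the numbers $v^\top x_j$. Hence $yf(X)\le0$ on the event

$$
F_v=\{y\,v^\top x_j\le0\text{ for all }j\}.
$$

The condition for $j=1$ has probability at least $p$. Given $(c,y)$, the other conditions are independent, and each has probability at least $1/2$. Thus $\Pr(F_v)\ge p2^{1-M}$ for every $v$.

The events $F_v$ are intersections of $M$ halfspaces in the variable $yX$, so they form a class of VC dimension $O(d)$. With probability $1-o(1)$, their empirical frequencies are uniformly within $O(\sqrt{d/N})$ of their probabilities. For large $C_0$, this error is at most $p2^{-M}$. ∎

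**Proof of Theorem 4.2(2).** Each matrix $W_{Q,h}W_{K,h}^\top/\sqrt{d_h}$ has rank at most $k$. It therefore factors through two $d\times k$ matrices with entries at most $d^A$ in absolute value. Round these factors and the value vectors to a sufficiently fine inverse-polynomial grid. This gives a fixed family of $\exp(O(dk\log d))$ networks. The family approximates every permitted network within $1/2$ on all inputs whose tokens have norm at most $2\sqrt d$. With probability $1-o(1)$, all training inputs are of this kind.

Suppose that $L\le p/16$. Since $\ell(1)>1/4$, at most $pN/4$ examples have margin at most $1$. Some member of the finite family then makes at most $pN/4$ training errors.

Given the inputs, a fixed network errs on each example independently, with probability at least $p$. By Hoeffding's inequality, it makes at most $pN/4$ errors with probability at most $e^{-p^2N}$. For $N\ge C_0dk\log d$ with $C_0$ large, a union bound over the family completes the proof. ∎
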